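# SHARP DEPENDENCE ON THE BARRIER SIZE IN THE STATIONARY QUANTUM DRIFT-DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary unipolar quantum drift diffusion (QDD) model is studied for barrier functions of either sign with $\|B\|_{L^\infty}\le M$, the other device parameters being fixed. On cuboids in up to three dimensions, the doubly exponential a-priori bound of Unterreiter and Volkwein is improved to $M^{5/4}$, and this order is attained. In one dimension, the largest voltage up to which all such barriers have a unique state has the exact order $M^{-1/4}(\log M)^{1/2}$ as $M\to\infty$. The same order limits the range in which the surjectivity hypothesis for optimal barrier design holds automatically.

**Key words.** Quantum drift diffusion model, a-priori bounds, multiple solutions, constraint qualification.

**Subject classifications.** 34B15, 35B45, 35J57, 49K20.

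## 1. Introduction

A quantum diode is designed by choosing its barrier function $B$, which records the ground energies of the crystals in the device. An optimization ranges over a whole class of barriers, so it needs information on the state equations that is uniform over that class.

Existence for the stationary QDD model is due to Ben Abdallah and Unterreiter [2]. Pinnau and Unterreiter [7] proved uniqueness at small voltage for a given device; see also [6, Proposition 6.1], where the admissible voltage is not quantified. Unterreiter and Volkwein [12] studied barrier design. They bounded the state by $c\exp(c\,e^{\|B\|_\infty})$ and derived optimality conditions under a surjectivity hypothesis, their (A8), whose validity they left open. Multiple steady states are known for classical electrodiffusion [1], and bistability has been studied for other quantum models in [9] and, numerically, in [5]. We know of no published proof of non-uniqueness for the QDD model.

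In this work we determine how far these results can be improved on the class $\|B\|_\infty\le M$. For $d\le3$ the optimal a-priori bound has order $M^{5/4}$. For $d=1$ and large $M$, uniqueness and (A8) hold for all voltages up to a small multiple of

$$\theta(M)=M^{-1/4}(\log M)^{1/2}.$$

Both fail, for suitable barriers, at every voltage between a large multiple of $\theta(M)$ and a fixed constant. Thus the least barrier size that allows several states at a small voltage $U\neq0$ has order $|U|^{-4}\log^2|U|$. This is true for any fixed Planck constant, Debye length and doping.

The examples rest on a lever mechanism. If two heavily populated wells are joined by a dense link, the Bohm term keeps relative density changes nearly constant across them. The potential changes at the two wells are then tied together, in the inverse ratio of their masses. A chain of $O(\log\log M)$ such cells amplifies a potential drop across an insulating gap of width $s$ by a factor of order $s^{-1/2}$. The amplified potential changes the resistance of the diode and so feeds back on the drop. Barriers of size $M$ allow $s\asymp M^{-1/2}\log M$.

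Section 2 contains the model and the a-priori bound. The critical voltage is determined in Section 3 and applied to the control problem in Section 4. Two proofs are deferred to the appendix.

## 2. The quantum drift diffusion model

**2.1. The model equations.** We write $\|\cdot\|_p$ for the norm of $L^p(W)$, and equip $H_b=H^1(W)\cap L^\infty(W)$ with the sum $\|\cdot\|_b$ of the two norms. The setting is that of [12]:

**(H1)** $W=\,]0,L[\,\times W'$ is a cuboid in $\mathbb R^d$, $d\le3$. The contact region $\Gamma_D$ consists of the faces $x_1=0$ and $x_1=L$. Further, $\varepsilon,\lambda>0$, $B,C\in L^\infty(W)$, $F_D,\rho_D,V_D\in H_b$ and $\operatorname{essinf}\rho_D>0$.

The quasi-Fermi potential $F$, the density $n=\rho^2$ and the electrostatic potential $V$ satisfy

$$\nabla\cdot(\rho^2\nabla F)=0,\tag{2.1a}$$
$$-\varepsilon^2\Delta\rho=\rho\,(F-V-B-\log\rho^2),\tag{2.1b}$$
$$-\lambda^2\Delta V=\rho^2-C\tag{2.1c}$$

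in $W$, with $(F,\rho,V)=(F_D,\rho_D,V_D)$ on $\Gamma_D$ and homogeneous Neumann conditions elsewhere. Test functions belong to $H_\circ=\{\varphi\in H^1(W):\varphi|_{\Gamma_D}=0\}$.

DEFINITION 2.1. *A solution of (2.1) is a weak solution $(F,\rho,V)\in H_b^3$ with $\operatorname{essinf}\rho>0$.*

These are the $H^1$ solutions of [12], and at least one exists; see Theorem 2.4 and (A.7) there. We also use the following fact from [2, Theorem 2.2] and [12, Appendix A.1].

**(E)** For given $F\in L^\infty(W)$, equations (2.1b), (2.1c) with their boundary conditions have exactly one solution $(\rho,V)\in H_b^2$ with $\operatorname{essinf}\rho>0$. For fixed $B$, $\|\log\rho\|_\infty$ is bounded when $\|F\|_\infty$ is.

Uniqueness in this class follows by dividing (2.1b) by $\rho$, subtracting the equations for two solutions and testing with the difference of the densities.

**2.2. The optimal a-priori bound.** Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $W,\varepsilon,\lambda,C$ and the boundary data, but never on $B$ or $M$.

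THEOREM 2.2. *Assume (H1), let $M\ge1$, and let $(F,\rho,V)$ be any solution of (2.1).*

*a) If $B\ge-M$, then $\|\rho\|_\infty+\|V\|_\infty\lesssim M$ and $\int_W\rho^2\lesssim M^{3/2}$.*

*b) If $\|B\|_\infty\le M$, then $\|F\|_b+\|\rho\|_b+\|V\|_b\lesssim M^{5/4}$.*

*c) If $B\equiv-M$ and $M$ is sufficiently large, then $\|\nabla V\|_2\gtrsim M^{5/4}$.*

The proof is given in Appendix A.1.

## 3. The critical voltage

From now on we assume, in addition,

**(H2)** $W=\,]0,1[$, $F_D=Ux$ and $V_D=Ux+V_{\rm eq}$, where $V_{\rm eq}\in H^1(W)$ is fixed and $|U|\le1$.

All constants are independent of the applied voltage $U$. A solution is called *non-degenerate* if the linearization of (2.1) and its boundary conditions with respect to $(F,\rho,V)$ is a bijection $H^1(W)^3\to H^{-1}(W)^3\times\mathbb R^6$.

THEOREM 3.1. *Under (H1) and (H2) there are constants $c_1,c_2,U_0,M_0>0$ such that the following holds for $M\ge M_0$.*

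*a) If $|U|\le c_1\theta(M)$ and $\|B\|_\infty\le M$, then (2.1) has exactly one solution, and it is non-degenerate.*

*b) If $c_2\theta(M)\le|U|\le U_0$, then there is a barrier with $\|B\|_\infty\le M$ for which (2.1) has at least three non-degenerate solutions. It can be chosen smooth, or piecewise constant.*

*c) For the voltages in b) there is also a continuous barrier with $\|B\|_\infty\le M/2$ for which (2.1) has a degenerate solution.*

**3.1. The linearized equations.** Let $\mathcal C$ be the space of continuous functions on $[0,1]$, let $a=\varepsilon^2/2$, and let $G$ be the inverse of $-\lambda^2d^2/dx^2$ with homogeneous Dirichlet conditions. For positive $n\in H^1(W)$ put

$$R=\int_0^1\frac{dx}{n},\qquad d\mu=\frac{dx}{Rn},\qquad \bar w=\int_0^1w\,d\mu,\qquad (Kw)(x)=\int_0^x(\bar w-w)\,d\mu .$$

The function $Kw$ vanishes at both ends, so

$$|(Kw)'|\le\frac{2\|w\|_\infty}{Rn},\qquad\|Kw\|_\infty\le\|w\|_\infty.\tag{3.1}$$

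On $H^1_0(W)$ we use the inner product

$$\langle w,\varphi\rangle_n=\int n\,(aw'\varphi'+w\varphi)+\lambda^2\int (G(nw))'\,(G(n\varphi))',$$

with norm $|\cdot|_n$. For $f\in\mathcal C$, define $w=Sf$ by $\langle w,\varphi\rangle_n=\int nf\varphi$ for all $\varphi\in H_0^1(W)$. Equivalently,

$$-a(nw')'+nw=n(f-v),\qquad v=G(nw).\tag{3.2}$$

The operator $T=SK$ is compact on $\mathcal C$ and depends continuously on $n$ in the operator norm.

LEMMA 3.2. *Let $w=Sf$ and $v=G(nw)$. Then*

$$\|w\|_\infty\le\|f-v\|_\infty,\qquad\|v\|_\infty\le\|v'\|_2\le|w|_n/\lambda,\tag{3.3}$$

$$|w|_n^2\le\lambda^2\int g'^2+\int n(f-g)^2\quad\text{for all }g\in H^1_0(W).\tag{3.4}$$

*In particular,*

$$\|Sf\|_\infty\le\|f\|_\infty+\lambda^{-1}\Big(\int nf^2\Big)^{1/2}.\tag{3.5}$$

*Proof.* The maximum principle for (3.2) and the definition of $|\cdot|_n$ give (3.3). For (3.4), apply the Cauchy–Schwarz inequality to
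$$|w|_n^2=\int nwf=\lambda^2\int v'g'+\int nw(f-g).$$
The choice $g=0$ yields (3.5). □

If $A$ is compact and $\mathrm{Id}-A$ is invertible, its index is $(-1)^\beta$, where $\beta$ counts the real eigenvalues of $A$ above $1$ with algebraic multiplicity. The index is constant along continuous paths of such operators. For this and the Leray–Schauder degree see [4].

LEMMA 3.3. *A solution with density $n$ is non-degenerate if and only if $\mathrm{Id}-UT$ is invertible. If all solutions for a barrier $B$ are non-degenerate, then they are finite in number and the indices of their operators $\mathrm{Id}-UT$ add up to $1$.*

*Proof.* The linearization is a compact perturbation of three decoupled Dirichlet problems, hence Fredholm of index zero. Write an element of its kernel as $(f,\rho w/2,v)$. The variation of $\rho''/\rho$ is $(nw')'/(2n)$, so (2.1b) and (2.1c) give (3.2). Equation (2.1a) gives $(nf'+nwF')'=0$ with $F'=U/(Rn)$, that is, $f=UKw$. The kernel therefore corresponds to the solutions of $w=UTw$.

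For $F\in\mathcal C$, take the density given by (E), with its measure $\mu$, and set $\mathcal T_B(F)(x)=U\mu([0,x])$. Solutions of (2.1) correspond to fixed points of $\mathcal T_B$. This map is compact by (E) and has bounded range. Hence $\mathrm{Id}-\mathcal T_B$ has degree $1$ on large balls. Since (3.2) is uniquely solvable, the implicit function theorem shows that $\mathcal T_B$ is $C^1$, with derivative $UKS$. The operators $KS$ and $SK$ have the same non-zero eigenvalues with the same multiplicities. The Leray–Schauder index formula completes the proof. □

**3.2. Uniqueness below the critical voltage.**

PROPOSITION 3.4. *Let $M$ be large and let $n$ be the density of a solution with $\|B\|_\infty\le M$. If $t\in\mathbb R$ and $\mathrm{Id}-tT$ is not invertible, then $|t|\gtrsim\theta(M)$.*

*Proof.* Let $w=tTw$ with $\|w\|_\infty=1$, and put $f=tKw$, $v=G(nw)$, $E=|w|_n^2$. We may assume $|t|\le1/4$. By (3.1) and (3.3), $\|v\|_\infty\ge3/4$, whence $E\ge\lambda^2/2$.

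*Step 1. We claim that*

$$1/R\lesssim M\qquad\text{and}\qquad 1/R\lesssim E^5.\tag{3.6}$$

Both bounds use $(\int\chi)^2\le R\int n\chi^2$. For $\chi=\sin\pi x$, Theorem 2.2 a) gives
$$\int(n-C)\chi^2=-\lambda^2\int V(\chi^2)''\lesssim M,$$
which proves the first.

For the second, we may suppose $v(x_0)\ge3/4$ at some point $x_0$. Put $r=\lambda^2/(16E)$. By (3.3), $v\ge1/2$ for $|x-x_0|\le r$. This interval therefore lies in $W$, and $v-f\ge1/4$ on it. Test (3.2) with $\chi^2$, where $\chi=(1-|x-x_0|/r)^+$:

$$\frac14\int n\chi^2\le-\int n\,(2aw'\chi\chi'+w\chi^2)\lesssim\frac{E^{1/2}}{r}\Big(\int n\chi^2\Big)^{1/2}.$$

Thus $r^2/R\le\int n\chi^2\lesssim E/r^2$, as claimed.

*Step 2. Local variation of the density.* By (2.1b) and Theorem 2.2 a), $\rho''\le k^2\rho$, where $k$ is a fixed multiple of $M^{1/2}$. Hence $p=\rho'/\rho$ satisfies $p'\le k^2-p^2$. Comparison with the supersolution $k+1/x$, and reflection, give

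$$-k-\frac1{1-x}\le p(x)\le k+\frac1x.\tag{3.7}$$

Let $h$ be the largest number not exceeding $(\log M)/(100k)$ with $1/h\in\mathbb N$. For large $M$,
$$1/k\le h\le1/4,\qquad h\asymp\theta(M)^2,\qquad\eta:=e^{kh}\le M^{1/100}.$$
Divide $W$ into intervals $Q$ of length $h$. On an inner interval $|p|\le2k$, so

$$\mu(Q)\int_Qn\le\eta^4h^2/R.\tag{3.8}$$

On $Q=[0,h]$, integration of (3.7) yields

$$\eta^{-2}\max\{\rho(0),\rho(h)x/h\}\le\rho(x)\le\eta^2\rho(h).$$

Consequently $\mu(Q)\le2\eta^4h/(R\rho(0)\rho(h))$ and $\int_Qn\le\eta^4h\rho(h)^2$. This gives

$$\mu(Q)^2\int_Qn\lesssim\eta^{12}h^3/R^2,\tag{3.9}$$

and the same holds for $Q=[1-h,1]$.

*Step 3. Conclusion.* Let $g$ be the piecewise affine interpolant of $f$ on this partition. By (3.1), $|g'|\le2|t|\mu(Q)/h$ and $|f-g|\le2|t|\mu(Q)$ on $Q$. From (3.4), (3.8) and (3.9),

$$E\lesssim t^2\Big(\frac1h+\frac{\eta^4h^2}{R}+\frac{\eta^{12}h^3}{R^2}\Big)\lesssim\frac{t^2}{h}\Big(1+\frac{\eta^{12}h^4}{R^2}\Big)\lesssim\frac{t^2}{h}\Big(1+\frac{M^{-15/8}}{R^2}\Big).\tag{3.10}$$

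If $t^2>h$ there is nothing to prove. Otherwise (3.10) and the first bound in (3.6) give $E\lesssim M^{1/8}$. The second bound then gives $1/R\lesssim M^{5/8}$. Inserting this in (3.10), we obtain $1\lesssim E\lesssim t^2/h$. □

*Proof of Theorem 3.1 a).* For small $c_1$, Proposition 3.4 shows that at every solution $\mathrm{Id}-tT$ is invertible for all $t$ between $0$ and $U$. So every solution is non-degenerate and has index $+1$. By Lemma 3.3 there is exactly one. □

**3.3. Multiple solutions above the critical voltage.** Every smooth positive $n$ with $n=\rho_D^2$ at $x=0,1$ is the density of a solution for some barrier. Indeed, solve (2.1a) and (2.1c) for $F$ and $V$, and set

$$B[n]=F-V-\log n+\varepsilon^2\Big(\tfrac12(\log n)''+\tfrac14\big((\log n)'\big)^2\Big).$$

This function is continuous, and $\|B[n]\|_\infty\lesssim\mathcal N(n)$, where

$$\mathcal N(n)=1+\int n+\|\log n\|_\infty+\|(\log n)'\|_\infty^2+\|(\log n)''\|_\infty .$$

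The next result, proved in Appendix A.2, supplies the amplifier.

PROPOSITION 3.5. *For all sufficiently small $s>0$ and each $\tau\in\{1,-1\}$ there is a positive $n\in C^\infty([0,1])$, equal to $\rho_D^2$ at both ends, such that $\mathcal N(n)\lesssim s^{-2}\log^2s$ and*

$$T\varphi=\Lambda(\varphi)\,\psi+T_1\varphi\qquad(\varphi\in\mathcal C).$$

*Here $\Lambda\in\mathcal C'$, $\psi\in\mathcal C$ and, with constants independent of $s$,*

$$\|\Lambda\|\le1,\qquad\|T_1\|\lesssim1,\qquad\|\psi\|_\infty\lesssim s^{-1/2}\lesssim\tau\Lambda(\psi).$$

*Proof of Theorem 3.1 b), c).* Take $\tau=\operatorname{sign}U$ and $s=\kappa M^{-1/2}\log M$, and let $n$ be given by Proposition 3.5. Let $n_0$ have the same boundary values, with $\log n_0$ affine. For $0\le t\le1$ put $n_t=n^tn_0^{1-t}$. Then $\mathcal N(n_t)\lesssim1+M/\kappa^2$. Fix $\kappa$ so that $\|B[n_t]\|_\infty\le M/2$ for all $t$ and all large $M$.

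If $U_0$ is small, then $\mathrm{Id}-tUT_1$ is invertible for $0\le t\le1$, and

$$U\Lambda\big((\mathrm{Id}-tUT_1)^{-1}\psi\big)=U\Lambda(\psi)\,(1+O(U_0))\gtrsim|U|s^{-1/2}.$$

For large $c_2$ this number exceeds $1$. Hence $\mathrm{Id}-tUT_1-U\Lambda(\cdot)\psi$ is invertible for $0\le t\le1$. The only non-zero eigenvalue of $U\Lambda(\cdot)\psi$ is $U\Lambda(\psi)>1$, and it is simple. Therefore the solution with density $n$ is non-degenerate and has index $-1$.

The solution with density $n_0$ has index $+1$ for small $U_0$, by (3.1) and (3.5). So the solution with density $n_t$ is degenerate for some $t$. This proves c).

For b), let $B=B[n]$. The map $\mathrm{Id}-\mathcal T_B$ is a $C^1$ Fredholm map of index zero on a separable Banach space. Its regular values are thus dense, by the Sard–Smale theorem [10]. Choose a small regular value $g$. As $\mathcal T_B(F)$ depends only on $F-B$, the equation $F-\mathcal T_B(F)=g$ says that $F-g$ is a fixed point of $\mathcal T_{B-g}$. All solutions for the barrier $B-g$ are therefore non-degenerate. By the inverse function theorem, one of them is close to the original solution and has index $-1$. Lemma 3.3 then forces two more.

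These three solutions persist under small $L^\infty$ perturbations of the barrier. It remains to approximate $B-g$ uniformly by a smooth function or a step function. □

REMARK 3.6.

a) Deep wells are necessary. If only $B\ge-M$ is assumed, with $M\ge1$, then Theorem 2.2 a) and (3.5) give $\|T\|\lesssim M^{3/4}$. In particular, for non-negative barriers such as those of [12, Example 3.1], uniqueness holds under (H2) up to a voltage independent of their height.

b) The three solutions also solve (2.1) on cuboids in two and three dimensions whose data depend on $x_1$ alone. We do not prove an analogue of Theorem 3.1 a) there.

## 4. Regular points of the optimal control problem

Let $U_{\rm ad}\subset\mathbb R^m$ be compact, and let $u\mapsto B(\cdot;u)\in L^\infty(W)$ be continuously differentiable. The problem of [12] is

$$\min\ J=\frac12|I(F,\rho)-I_d|^2+\sum_{i=1}^m\frac{\beta_i}2u_i^2\quad\text{subject to }u\in U_{\rm ad}\text{ and (2.1) with }B=B(\cdot;u).\tag{P}$$

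Here $\beta_i>0$, and the current $I$ is a fixed multiple of $\int\rho^2F'$. Write the constraints (2.1), with their boundary conditions, as $e(F,\rho,V,u)=0$. Hypothesis (A8) of [12] requires the full derivative $\nabla e$ to be surjective at the optimum.

COROLLARY 4.1. *Assume (H1), (H2) and $M\ge M_0$.*

*a) If $|U|\le c_1\theta(M)$ and all admissible barriers satisfy $\|B\|_\infty\le M$, then (A8) holds at every feasible point, and the adjoint equation $\nabla_{(F,\rho,V)}e^\star p=-\nabla_{(F,\rho,V)}J$ has exactly one solution there.*

*b) Let $c_2\theta(M)\le|U|\le U_0$ and $m\ge1$. There are $I_d\in\mathbb R$ and an injective affine family of barriers on $U_{\rm ad}=[-1,1]^m$, all with $\|B\|_\infty\le M$, such that (A8) fails at a global solution of (P) with $u^*=0$. The Lagrange multipliers at this solution form an unbounded set.*

*Proof.* Part a) follows from non-degeneracy. For b), take a barrier $B^*$ and a degenerate solution $(F^*,\rho^*,V^*)$ from Theorem 3.1 c). The state linearization has Fredholm index zero, so some $p\ne0$ annihilates its range. Let $p_\rho$ be the component of $p$ belonging to (2.1b). Choose linearly independent $b_i\in C_c^\infty(W)$ with
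$$\int\rho^*p_\rho b_i=0,\qquad\sum_i\|b_i\|_\infty\le M/2.$$
Set $B(\cdot;u)=B^*+\sum u_ib_i$ and $I_d=I(F^*,\rho^*)$. At $(F^*,\rho^*,V^*,0)$ we have $J=0$ and $\nabla J=0$, while $p$ annihilates the range of $\nabla e$. So this point is optimal, (A8) fails, and every multiple of $p$ is a multiplier. □

## Appendix A.

**A.1. Proof of Theorem 2.2.**

*Step 1. Pointwise bounds.* We apply the maximum principle to combinations of $\rho$ and the potential, a device familiar from Thomas–Fermi–von Weizsäcker theory [3, 11].

First, $\|F\|_\infty\le\|F_D\|_\infty$. Let $\Phi\in H_\circ$ solve $-\lambda^2\Delta\Phi=\rho^2$ weakly. Then $\Phi\ge0$, and comparison with multiples of $x_1(L-x_1)$ gives $\|V-\Phi\|_\infty\lesssim1$. Put $r=\varepsilon\rho/\lambda$, and choose $M_1\lesssim M$ with

$$M_1\ge F-(V-\Phi)-B,\qquad M_1\ge\frac\varepsilon\lambda(1+\|\rho_D\|_\infty).$$

Since $-\rho\log\rho^2\le1$,

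$$-\varepsilon^2\Delta\Phi=r^2,\qquad-\varepsilon^2\Delta r\le r(M_1-\Phi)+\frac\varepsilon\lambda\mathbf 1_{\{\rho<1\}}.$$

Where $r-\Phi>M_1$, we have $\rho\ge1$ and $-\Delta(r-\Phi)\le0$. Testing with $(r-\Phi-M_1)^+$ gives $r\le\Phi+M_1$. Consequently

$$-\varepsilon^2\Delta(\Phi+2r)\le r(3M_1-\Phi)+2\varepsilon/\lambda .$$

Where $\Phi+2r>11M_1$, we have $\Phi>3M_1$. Testing with the positive part of $\Phi+2r-11M_1-x_1(L-x_1)/(\varepsilon\lambda)$ shows that this positive part vanishes. Hence $\rho+|V|\lesssim M$.

*Step 2. The mass.* Take a cut-off $\zeta(x_1)\in C_c^\infty(]0,L[)$ with $0\le\zeta\le1$ and $|\zeta''|\lesssim M$, equal to $1$ outside two layers of width $\frac L4M^{-1/2}$. Then
$$\int\zeta\rho^2=-\lambda^2\int\Phi\zeta''\lesssim M^{3/2},\qquad\int(1-\zeta)\rho^2\lesssim M^{3/2}.$$
This proves a).

*Step 3. Gradients.* Let $\|B\|_\infty\le M$. Testing (2.1b) with $\rho-\rho_D$ and (2.1c) with $V-V_D$ gives

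$$\|\nabla\rho\|_2^2+\|\nabla V\|_2^2\lesssim M\int(1+\rho^2)\lesssim M^{5/2}.$$

With $k=\operatorname{essinf}\rho_D$, test (2.1b) with $(1/\rho-1/k)^+$:

$$\varepsilon^2\int_{\{\rho<k\}}|\nabla\log\rho|^2=\int(1-\rho/k)^+(V+B-F+\log\rho^2)\lesssim M.$$

Together these give $\|\nabla\log\rho\|_2\lesssim M^{5/4}$. Finally, testing (2.1a) with $(F-F_D)/\rho^2$ yields

$$\int\nabla F\cdot\nabla(F-F_D)=2\int(F-F_D)\nabla F\cdot\nabla\log\rho .$$

So $\|\nabla F\|_2\lesssim1+\|\nabla\log\rho\|_2$, and b) follows.

*Step 4. Sharpness.* Let $B\equiv-M$ and $t=2\pi\varepsilon M^{-1/2}<L$. Put $\phi=\sin(\pi x_1/t)$ for $x_1<t$ and $\phi=0$ otherwise. Testing (2.1b) with $\phi^2/\rho$ gives

$$\int(F-V+M-\log\rho^2)\phi^2\le\varepsilon^2\int|\nabla\phi|^2=\frac M4\int\phi^2 .$$

Since $\rho\lesssim M$, we get $\int(V-V_D)\phi^2\ge\frac M2\int\phi^2$ for large $M$. The Cauchy–Schwarz and Poincaré inequalities now give

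$$M^2t\lesssim\int_{\{x_1<t\}}(V-V_D)^2\le t^2\|\nabla(V-V_D)\|_2^2,$$

which proves c). □

**A.2. Proof of Proposition 3.5.** Let $0<\delta\le1/10$; it will be fixed in Step 6. Until then, implied constants are independent of both $\delta$ and $s$, and $s$ is small in terms of $\delta$.

*Step 1. The density.* Put

$$h=\delta s,\qquad\ell_0=s^{1/2},\qquad\ell_k=\ell_{k-1}^{2/3}.$$

Two consecutive indices $N$ satisfy $\delta^{9/4}<\ell_N\le\delta$. Choose the one with $(-1)^N=\tau$; for small $s$ we have $N\ge2$. Since $\ell_{k-1}\le\ell_k/2$ for $k\le N$, sums of a fixed non-zero power of the $\ell_k$ are comparable to their largest term. Define

$$Z_k=\ell_k\quad(0\le k<N),\qquad Z_N=\ell_N^{1/2},\qquad\nu_k=\ell_k^{-10/3}.$$

Divide $[0,1]$ into consecutive intervals

$$P_0=[0,s],\ \ \Omega_1,\ D_1,\ \Omega_2,\ \dots,\ D_{N-1},\ \Omega_N,\ \ P_1=[\xi,1].$$

Each gap $D_k$ has length $h$. Each cell $\Omega_k$ consists of a well $A_k$, a link $I_k$ and a well $A_k'$, in this order, of lengths $h,\ell_k,h$. For small $s$ we have $\xi\le3\ell_N$. Set

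$$n=s^3\text{ on }[h,s],\qquad n=\nu_k\text{ on }I_k,\qquad n=s\text{ on }D_k,\qquad n=s^2\text{ on }[\xi,1-h].$$

Prescribe $n=\rho_D^2$ at $0$ and $1$, and a peak value at the midpoint of each well. On $[0,h]$, on $[1-h,1]$ and on each half of each well, interpolate $\log n$ by an affine image of one fixed smooth monotone step that is constant near its ends. Choose the peak values so that

$$\text{the left and right halves of }\Omega_k\text{ have masses }\ \ell_k^{-2}/Z_{k-1}\ \text{ and }\ \ell_k^{-2}/Z_k.\tag{A.1}$$

This is possible. Both $Z_{k-1}$ and $Z_k$ lie in $[\ell_k^{3/2},\ell_k^{1/2}]$, and the link has mass $\ell_k^{-7/3}$. The mass required in either well thus lies between $\frac12\ell_k^{-7/3}>h\nu_k$ and $\ell_k^{-7/2}\le s^{-7/6}$. By continuity a suitable peak value exists. It exceeds $\nu_k$ and is $O(s^{-7/6}/h)$. Hence $s^3\le n\le s^{-3}$ and, with $\Omega=\bigcup\Omega_k$,

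$$\int n\lesssim s^{-7/6},\qquad\int_{W\setminus\Omega}n\lesssim s,\qquad\mathcal N(n)\lesssim h^{-2}\log^2s.\tag{A.2}$$

Between the two peaks of $\Omega_k$ we have $n\ge\nu_k$.

Let $y_0$ and $y_1$ be the midpoints of $A_1$ and $A_N'$. The intervals $[h,s]$ and $[\xi,1-h]$ each contribute $(1+O(\delta))s^{-2}$ to $R$. The interval $[y_0,y_1]$ contributes at most $1/s$, and the rest at most $3hs^{-3}$. Therefore

$$R=(2+O(\delta))s^{-2},\qquad\mu([0,y_0])=\tfrac12+O(\delta),\qquad\frac{d\mu}{dx}=\tfrac12+O(\delta)\ \text{ on }[\xi,1-h].\tag{A.3}$$

The complement of these last two intervals has $\mu$-measure $O(\delta)$.

*Step 2. An approximate solution.* Let $w=Sf$ for the constant function $f=Z_0$, and put $v=G(nw)$, $z=Z_0-v$.

Define the junctions $J_0=A_1$, $J_N=A_N'$ and $J_k=A_k'\cup D_k\cup A_{k+1}$ for $0<k<N$. Let $\hat z$ and $\hat w$ be the continuous functions with

$$\hat z=\tfrac12(-1)^kZ_k\ \text{ on }J_k,\qquad\hat z(0)=\hat z(1)=Z_0,$$
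$$\hat w=\tfrac12\lambda^2(-1)^{k-1}\ell_k^2\ \text{ on }\Omega_k,\qquad\hat w(0)=\hat w(1)=0,$$

each affine on its remaining intervals. Put $\hat v=Z_0-\hat z\in H_0^1(W)$. For $\varphi\in H_0^1(W)$,

$$\langle\hat w-w,\varphi\rangle_n=\int n(a\hat w'\varphi'+\hat w\varphi)+\lambda^2\int(G(n\hat w)-\hat v)'(G(n\varphi))'-\int n\hat z\varphi.\tag{A.4}$$

*Step 3. The residual.* We estimate the three terms in turn.

(i) We have

$$\int n(\hat w'^2+\hat w^2)\lesssim\delta^{1/2}.\tag{A.5}$$

Indeed, $\Omega_k$ contributes $O(\ell_k^4\ell_k^{-7/2})$, and $D_k$ contributes $O(s\ell_{k+1}^4/h)=O(\ell_{k+1}^3)$. By (A.2), $P_0$ contributes $O(s\,\ell_1^4/s^2)=O(s^{1/3})$ and $P_1$ contributes $O(s)$.

(ii) We have

$$\|(G(n\hat w)-\hat v)'\|_2\lesssim\delta^{1/6}.\tag{A.6}$$

To see this, set
$$q_k=\frac{\lambda^2(-1)^k}{2Z_k},\qquad q(x)=q_0-\int_{[0,x]\cap\Omega}n\hat w.$$
By (A.1), $q$ passes monotonically from $q_{k-1}$ to $q_k$ across $\Omega_k$ and vanishes at its midpoint. In particular $|q|\lesssim\ell_k^2\nu_k\ell_k=\ell_k^{-1/3}$ on $I_k$.

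By (A.2), $\lambda^2(G(n\hat w))'$ equals $q+O(s)$ up to an additive constant. The function $(G(n\hat w)-\hat v)'$ has mean zero, so adding a constant cannot decrease its $L^2$ norm. It thus suffices to show $\int r^2\lesssim\delta^{1/3}$ for $r=q-q_N+\lambda^2\hat z'$. The contributions are as follows.

| Interval | Properties used | $\int r^2$ |
|---|---|---|
| $P_0$ | $q+\lambda^2\hat z'=0$, since $s=Z_0^2$ | $O(s/\ell_N)$ |
| $J_k$ | $\hat z'=0$ and $q-q_N=O(1/Z_k)$ | $O(h/Z_k^2)$ |
| $I_k$, $k<N$ | $\hat z'=O(1)$ | $O(\ell_k^{1/3}+\ell_k/\ell_N)$ |
| $I_N$ | $\lambda^2\hat z'=q_N+O(1)$, since $\ell_N=Z_N^2$ | $O(\ell_N^{1/3})$ |
| $P_1$ | $q=q_N$ and $\hat z'=O(Z_N)$ | $O(\ell_N)$ |

Because $h/Z_0^2=\delta$ and $\ell_{N-1}/\ell_N=\ell_N^{1/2}$, their sum is $O(\delta^{1/3})$.

(iii) We have

$$\Big|\int n\hat z\varphi\Big|\lesssim\delta^{1/6}|\varphi|_n.\tag{A.7}$$

The function $\hat z$ is constant on the wells, and affine on the links, where $n$ is constant. The trapezoidal rule and (A.1) therefore give
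$$\int_{\Omega_k}n\hat z=0,\qquad\int_{\Omega_k}n|\hat z|\le\ell_k^{-2}.$$
So $n\hat z$ has a primitive $\sigma$ on $\Omega_k$ that vanishes at both ends and satisfies $|\sigma|\le\ell_k^{-2}$.

Between the two peaks, $\int\sigma^2/n\le2\ell_k\ell_k^{-4}/\nu_k=2\ell_k^{1/3}$. On the outer half of either well, $n$ increases away from the end of the cell. Hence $|\sigma|\le hn$ there, and $\int\sigma^2/n\le h^2\ell_k^{-2}\le\ell_k$. Thus

$$\Big|\int_\Omega n\hat z\varphi\Big|=\Big|\int_\Omega\sigma\varphi'\Big|\lesssim\delta^{1/6}|\varphi|_n .$$

This use of a balanced flux follows the idea of Prager and Synge [8]. The integral over $W\setminus\Omega$ is $O(s^{1/2}|\varphi|_n)$ by (A.2), and (A.7) follows.

Combining (A.4)–(A.7) gives $|w-\hat w|_n\lesssim\delta^{1/6}$. With (A.5) and (A.6), this implies

$$\int n(w'^2+w^2)\lesssim1,\qquad\|(z-\hat z)'\|_2\lesssim\delta^{1/6}.\tag{A.8}$$

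*Step 4. Uniform estimates.* On $[0,\xi]$, (A.8) gives $|z-\hat z|\lesssim\delta^{1/6}\xi^{1/2}\lesssim\delta^{1/6}Z_N$. On $P_1$ we have $\lambda^2(z-\hat z)''=nw$, and $\int_{P_1}n|w|\lesssim s^{1/2}$ by (A.2) and (A.8). Since $z-\hat z$ vanishes at $1$, we conclude, using (3.3), that

$$\|z-\hat z\|_\infty\lesssim\delta^{1/6}Z_N,\qquad\|w\|_\infty\le\|z\|_\infty\lesssim Z_N.\tag{A.9}$$

Between the peaks of $\Omega_k$, the one-dimensional Sobolev inequality and (A.8) give $w^2\lesssim(\nu_k\ell_k)^{-1}\le\ell_k^2$. In particular,

$$|w(y_0)|+|w(y_1)|\lesssim\ell_N\le\delta^{1/2}Z_N.\tag{A.10}$$

*Step 5. The response in the two resistive regions.* Suppose $n\le n(x)$ between two points $x_*$ and $x$. Integrating $a(nw')'=n(w-z)$ gives

$$w'(x)=\frac{n(x_*)w'(x_*)}{n(x)}+O(|x-x_*|).\tag{A.11}$$

Apply this on $[0,y_0]$ with $x_*=s$. There $w$ is a monotone function plus $O(s^2)$. As $w(0)=0$, (A.10) yields

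$$|w|\lesssim\delta^{1/2}Z_N\quad\text{on }[0,y_0].\tag{A.12}$$

By (A.9) and the mean value theorem, $|w'(x_*)|\lesssim1$ for some $x_*\in[\xi,1-h]$. Then (A.11) gives $|w'|\lesssim1$ on $[y_1,1]$. By (A.10) and $w(1)=0$, both $w(\xi)$ and $w(1-h)$ are $O(\delta^{1/2}Z_N)$.

On $[\xi,1-h]$ the density is constant, so by (A.9)

$$-aw''+w=z=\tfrac12\tau Z_N\big(1-x+O(\delta^{1/6})\big).$$

Let $\omega$ solve $-a\omega''+\omega=1-x$ with $\omega(0)=\omega(1)=0$. It is positive in $W$ and depends only on $\varepsilon$. Its values at $\xi$ and $1-h$ are $O(\delta)$. The maximum principle gives

$$w=\tfrac12\tau Z_N\big(\omega+O(\delta^{1/6})\big)\quad\text{on }[\xi,1-h].\tag{A.13}$$

*Step 6. The splitting.* Define

$$\psi=S1=w/Z_0,\qquad\Lambda(\varphi)=(K\varphi)(y_0),\qquad T_1\varphi=S\big(K\varphi-\Lambda(\varphi)\big).$$

Then $T\varphi=\Lambda(\varphi)\psi+T_1\varphi$, and $\|\Lambda\|\le1$ by (3.1). From (A.3), (A.9), (A.12) and (A.13),

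$$\Lambda(w)=\mu([0,y_0])\,\bar w-\int_0^{y_0}w\,d\mu=\frac{\tau Z_N}{8}\Big(\int_0^1\omega+O(\delta^{1/6})\Big).$$

Now fix $\delta$ so small that the bracket is at least $\frac12\int\omega$. Since $Z_0=s^{1/2}$ and $\delta^{9/8}<Z_N\le1$, we obtain $\|\psi\|_\infty\lesssim s^{-1/2}\lesssim\tau\Lambda(\psi)$. The bound on $\mathcal N(n)$ follows from (A.2).

It remains to bound $T_1$. Let $\|\varphi\|_\infty\le1$ and $g=K\varphi-\Lambda(\varphi)$, so that $\|g\|_\infty\le2$ and $g(y_0)=0$. Let $Y$ be the component of $\{n\ge s\}$ containing $[y_0,y_1]$. Outside $Y$ we have $n\lesssim1$. On $Y$, (3.1) and (A.3) give $|g|\le2/(Rs)\lesssim s$. By (A.2),

$$\int ng^2\lesssim1+s^2s^{-7/6}\lesssim1,$$

and (3.5) yields $\|T_1\varphi\|_\infty\lesssim1$. □
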